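# Markov Chain Prediction with General $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the next state of an unknown Markov chain from one trajectory is a basic model of learning from dependent data. For stationary chains with $k$ states, $n$ observations and no mixing assumption, the minimax risk is known up to constants for the Kullback–Leibler (KL) loss when $k=O(\sqrt n)$. Han, Jana and Wu left open the risk under other $f$-divergences, the risk for larger state spaces, and the optimality of add-one smoothing. We settle all three questions. One formula gives the minimax rate for all $k\ge3$ and $n\ge2$, over a class of $f$-divergences that includes total variation, squared Hellinger, KL and $\chi^2$. Add-one smoothing is rate-optimal for the first three losses, but can lose a factor $\log k$ for $\chi^2$. For smooth $f$ of at most quadratic growth we also find the leading constant: the risk is $(1+o(1))\frac{f''(1)}2\frac{k^2}{n}\log\frac n{k^2}$ as $k$ and $n/k^2$ grow. Two-state chains have different rates, which we also determine.

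## 1 Introduction

Text, user activity and sensor readings are often modeled by Markov chains, and a typical task is to forecast the next symbol. The usual forecast counts what followed the current state in the past and smooths these counts. Most analyses of this rule assume that the chain mixes quickly. That assumption is hard to check, and it excludes sources that stay in one regime for a long time.

Han, Jana and Wu [5] showed that mixing is unnecessary under the KL loss. For $3\le k\le\sqrt n/C$, the minimax risk over all stationary chains has order $\frac{k^2}{n}\log\frac{n}{k^2}$. Their proof goes through universal compression. It is tied to the KL loss, and it controls an average of $n$ forecasts rather than the usual one. They left open whether add-one smoothing, or any add-$c$ rule, is optimal [5, Remark 1]. They also asked for mixing-free bounds under other $f$-divergences, and conjectured the KL rate $\log(k^2/n)$ for $k\gg\sqrt n$ [5, Section 6].

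These problems are parts of one question: *How well can an arbitrary stationary Markov chain be predicted under a given divergence, and does smoothing the counts suffice?* We give the following answers.

(i) *Minimax rates:* We determine the risk up to constants for all $k\ge3$ and $n\ge2$. This proves the conjectured KL rate. The total variation rate is $1\wedge k/\sqrt n$, with no logarithm.

(ii) *Additive smoothing:* We determine the worst-case risk of every add-$c$ rule. Each is rate-optimal for KL when $k\ge3$, and none is rate-optimal for $\chi^2$.

(iii) *Leading constant:* We identify the constant for large $k$ and $n/k^2$. The lower bound is new even for KL.

(iv) *Two states:* We extend the KL rate $\log\log n/n$ of [4] to general $f$. The rate is $1/n$ for squared Hellinger and $\sqrt{\log n}/n$ for $\chi^2$.

## 2 Related Works

For independent samples, the minimax KL risk is asymptotically $(k-1)/(2n)$ [2]. Other $f$-divergences are studied in [10].

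The Markov prediction problem was introduced in [4], which found the KL rate for two states. Hao, Orlitsky and Pichapati [7] considered larger state spaces. They also treated estimation of the transition matrix under smooth $f$-divergences, with transition probabilities bounded away from zero. The closest work to ours is [5]. Its KL upper bound implies the same bound for squared Hellinger, and a total variation bound with an extra factor $\sqrt{\log(n/k^2)}$. It implies no lower bound for these losses and no upper bound for $\chi^2$. Extensions to hidden Markov and renewal processes [6, 3] also concern the KL loss.

A separate line of work estimates the whole transition kernel [13, 14, 15], or predicts from an independently drawn test state [16]. In our problem, the row to be estimated is selected by the same trajectory that supplies the data.

Our upper bounds replace mixing by a change of measure. Huynh et al. [8] use this technique in federated optimization, assuming a bound on the transition density. Here the density bound follows from Kac's return-time identity [9], so no such assumption is needed. From [5] we take two devices: averaging over windows, and hiding a hard chain behind a state that is rarely left. Our two-state predictor adapts the hybrid rule of [4].

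## 3 Problem Setup

We write $[k]=\{1,\dots,k\}$, and use $\wedge$ and $\vee$ for minimum and maximum. Logarithms are natural.

### 3.1 Next-State Prediction

Let $X_1,X_2,\dots$ be a stationary Markov chain on $[k]$, with transition matrix $P$ and marginal law $\pi$. It may be reducible, periodic or non-reversible. A predictor maps $X_1,\dots,X_n$ to a distribution $\hat q$ on $[k]$.

Let $f$ be convex with $f(1)=0$. The $f$-divergence is
$$D_f(p\|q)=\sum_j\phi(p_j,q_j),\qquad \phi(u,v)=v\,f(u/v),$$
with $\phi(0,0)=0$ and $\phi(u,0)=u\lim_{x\to\infty}f(x)/x$ for $u>0$. Subtracting a supporting line at $1$ does not change $D_f$, so we take $f\ge0$. The minimax risk is
$$R_f(k,n)=\inf_{\hat q}\sup_{P,\pi}\ \mathbb E\,D_f\big(P(X_n,\cdot)\,\|\,\hat q\big).$$

### 3.2 Smoothed Count Predictors

Let $N$ be the number of times $t<n$ with $X_t=X_n$. Let $N_j$ be the number of these times with $X_{t+1}=j$. For a pseudo-count $w>0$, set
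$$\hat q_j=\frac{N_j+w}{N+kw}.$$
Fix $c>0$. We study three rules.

- The **add-$c$ rule** takes $w=c$.
- The **capped rule** takes $w=(N+1)/k$ if $N<k$, and $w=c$ otherwise.
- The **averaged rule** applies the capped rule to the last $t$ observations and averages the forecasts over $t\in[n]$.

## 4 Risk Analysis

### 4.1 Assumptions

Our two assumptions concern only the loss, and they are in force throughout. Fix $A\ge2$ and $\beta\in[1,2]$.

**Assumption 4.1.** $A^{-1}|x-1|^\beta\le f(x)\le A|x-1|^\beta$ for $x\in[0,2]$.

**Assumption 4.2.** $f(2x)\le Af(x)$ for $x\ge2$.

Total variation satisfies them with $\beta=1$. Squared Hellinger, Jensen–Shannon, KL and $\chi^2$ satisfy them with $\beta=2$. So does the power divergence of any order $\alpha>0$, $\alpha\ne1$, given by $f(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}$.

The behavior of $f$ near $1$ enters through
$$\Lambda_2=\frac{k^2}{n}\log\Big(1+\frac n{k^2}\Big),\qquad \Lambda_\beta=\Big(1\wedge\frac{k^2}n\Big)^{\beta/2}\quad\text{for }\beta<2.$$
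Its growth enters through
$$g(x)=\frac{f(x\vee2)}{x\vee2},\qquad G(t)=g\Big(k\wedge\frac{k^2}{t}\Big)\mathbf 1\{t\le k^2\},$$
and the two quantities
$$\Phi_f=\frac1n\sup_{0<t\le n}t\,G(t),\qquad \Psi_f=\frac1n\int_0^nG(t)\,dt.$$
The function $G$ is nonincreasing, so $\Phi_f\le\Psi_f$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $f$ and $c$. Both $\Lambda_\beta$ and $\Phi_f$ are $\gtrsim1\wedge k^2/n$.

### 4.2 Capped Smoothing

Our main result identifies the minimax rate.

**Theorem 4.3.** *For all $k\ge3$ and $n\ge2$,*
$$R_f(k,n)\asymp\Lambda_\beta+\Phi_f.$$
*The capped rule attains the upper bound, which also holds for $k=2$.*

Appendix C.1 contains the proof. With $c=1$ the capped rule does not depend on $f$, so one predictor is rate-optimal for all these losses.

**Corollary 4.4.** *For all $k\ge3$ and $n\ge2$, the minimax rates are as follows.*

| Loss | Order of $R_f(k,n)$ |
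|---|---|
| Total variation | $1\wedge k/\sqrt n$ |
| Squared Hellinger, Jensen–Shannon | $\Lambda_2$ |
| KL | $\Lambda_2+\log(1+k^2/n)$ |
| $\chi^2$ | $\Lambda_2+(k\wedge k^2/n)$ |
| Power divergence, $\alpha\ge2$ | $\Lambda_2+k^{\alpha-1}(1\wedge k/n)$ |

### 4.3 Additive Smoothing

Without the cap, $\Psi_f$ takes the place of $\Phi_f$.

**Theorem 4.5.** *For all $k\ge3$ and $n\ge2$, the worst-case risk of the add-$c$ rule is $\asymp\Lambda_\beta+\Psi_f$.*

**Corollary 4.6.** *For $k\ge3$ and every fixed $c>0$, the add-$c$ rule is rate-optimal for total variation, squared Hellinger, Jensen–Shannon and KL. For $\chi^2$ and $n\ge k^2$, its worst-case risk is $\asymp\frac{k^2}n\log n$. At $n=k^2$, this exceeds the minimax risk by a factor of order $\log k$.*

Both statements are proved in Appendix C.2.

### 4.4 Capped Smoothing with Averaging

For smooth losses, we can match the constants.

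**Theorem 4.7.** *Suppose $f(1+u)=(\sigma+o(1))u^2$ as $u\to0$, with $\sigma>0$. For each $\epsilon\in(0,1)$ there is $C=C(f,\epsilon)$ such that, for $k\ge C$ and $n\ge Ck^2$,*
$$(1-\epsilon)\,\sigma\frac{k^2}n\log\frac n{k^2}\ \le\ R_f(k,n)\ \le\ (1+\epsilon)\,\sigma\frac{k^2}n\log\frac n{k^2}+C\Phi_f.$$
*The averaged rule with $c=\sigma/f(0)$ attains the upper bound.*

**Corollary 4.8.** *If also $f(x)=O(x^2)$ as $x\to\infty$, then $R_f(k,n)\sim\sigma\frac{k^2}n\log\frac n{k^2}$ whenever $k\to\infty$ and $n/k^2\to\infty$.*

The proofs appear in Appendix C.3. For KL we have $\sigma=1/2$, and $c=1/2$ is the Krichevsky–Trofimov pseudo-count [11]. For $\chi^2$ we have $\sigma=c=1$.

### 4.5 Two-State Chains

Let $x_n>0$ be the unique solution of $x\,g(x)=\log n$.

**Theorem 4.9.** *For $n\ge4$,*
$$R_f(2,n)\asymp n^{-\beta/2}+\frac{g(x_n)}n.$$

Appendix C.4 contains the proof. The rate is $1/n$ for squared Hellinger, $\log\log n/n$ for KL, and $(\log n)^{1-1/\alpha}/n$ for the power divergence of order $\alpha>1$.

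### 4.6 Discussion

**Impact of Dependence:** The current state has been visited fewer than $m$ times with probability at most $km/n$. Lemma B.2 shows more: on this event, its past successors can be treated as independent samples with one sample corrupted. No mixing time appears.

**Impact of the Loss:** A row seen $N\ge k$ times costs about $(k/N)^{\beta/2}$. When $\beta=2$, all dyadic scales of $N$ between $k$ and $n/k$ can contribute equally, which produces the logarithm. When $\beta<2$, the largest scale dominates.

**Impact of the Number of States:** The term $\Phi_f$ is the cost of transitions that are likely but have not yet been seen. For a power divergence of order $\alpha>2$, it raises the sample size needed for constant risk from $k^2$ to $k^\alpha$.

## 5 Conclusion

We determined the minimax rate for predicting a stationary Markov chain under a broad class of $f$-divergences, for every number of states. Smoothed counts attain this rate without any mixing assumption. For $k\ge3$, ordinary additive smoothing suffices for KL, Hellinger and total variation. For $\chi^2$ it smooths rarely visited states too much, and capping the pseudo-count repairs this.

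# Appendix

## A Preliminaries

### A.1 Properties of the Loss

The function $\phi$ is nonnegative and homogeneous of degree one. The map $v\mapsto\phi(u,v)$ is convex and vanishes at $v=u$, so it is monotone on each side of $u$. Put $\kappa=\log_2A$.

**Lemma A.1.**

(a) *$g$ is continuous and nondecreasing, $g(0)\asymp1$, and $g(yx)\lesssim(1+y)^\kappa g(x)$ for $x,y\ge0$.*

(b) *$\phi(u,v)\lesssim v+u\,g(u/v)$. If $u\ge2v$ and $u>0$, then $\phi(u,v)=u\,g(u/v)$.*

(c) *$\phi(u,v)\lesssim|u-v|^\beta v^{1-\beta}(1+u/v)^\kappa$ for $v>0$.*

(d) *If $0<u\le u'\le2u$, then $\phi(u,v)+\phi(u',v)\gtrsim(u'-u)^\beta u^{1-\beta}$ for every $v\ge0$.*

*Proof.* (a) On $(1,\infty)$, both $f(x)/(x-1)$ and $(x-1)/x$ are continuous and nondecreasing. Assumption 4.2 gives $g(2x)\le Ag(x)$ for $x\ge2$. For $x<2$ we have $g(2x)\le g(4)\le Ag(x)$. Iterating gives the growth bound.

(b) Use $f\le A$ on $[0,2]$ and the definition of $g$.

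(c) We need $f(x)\lesssim|x-1|^\beta(1+x)^\kappa$. For $x\le2$ this follows from Assumption 4.1. For $x>2$ it follows from $f(x)=xg(x)$ and (a).

(d) By monotonicity we may take $v\in[u,u']$. Then Assumption 4.1 applies to both ratios, and one of $u,u'$ is at distance at least $(u'-u)/2$ from $v$. ∎

### A.2 Independent Samples with One Pinned Coordinate

Let $Y_1,Y_2,\dots$ be i.i.d. with law $p$ on $[k]$. For a nonnegative function $Z$ of this sequence, define
$$\|Z\|_*=\sup_{r\ge1}\ \max_{y:\,p_y>0}\mathbb E[Z\mid Y_r=y].$$
This quantity dominates $\mathbb EZ$, is subadditive, and satisfies the Cauchy–Schwarz inequality. Set
$$B_j(s)=\#\{r\le s:Y_r=j\},\qquad W_j=\sup_{s\ge0}\frac{(s+1)p_j}{B_j(s)+1},\qquad V_j(m)=\max_{s\le2m}|B_j(s)-sp_j|.$$

**Lemma A.2.** *For each $b>0$, $\|(1+W_j)^b\|_*$ is bounded by a constant depending only on $b$. Moreover, $\|(1+V_j(m))^4\|_*\lesssim(1+mp_j)^2$.*

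*Proof.* Conditioning on $Y_r=y$ amounts to overwriting one coordinate. This at most doubles $W_j$ and changes $V_j(m)$ by at most one. So it suffices to bound ordinary expectations.

The process $e^{sp_j/2}2^{-B_j(s)}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $U=\sup_s(sp_j/2-B_j(s)\log2)$ satisfies $\mathbb P(U\ge u)\le e^{-u}$. Since $(s+1)p_j\le1+2U+2B_j(s)$, we have $W_j\le2+2U$.

The second claim follows from Doob's $L^4$ inequality. Indeed, a binomial variable with mean $\mu$ has fourth central moment at most $3\mu^2+\mu$. ∎

**Lemma A.3.** *Let $q_j(s)=(B_j(s)+c)/(s+ck)$. For an integer $m\ge k/2$, put $u_j=p_j+1/m$. Then*
$$\Big\|\max_{m\le s<2m}\phi(p_j,q_j(s))\Big\|_*\lesssim u_j^{1-\beta/2}m^{-\beta/2}+u_j(k/m)^\beta,\tag{1}$$
$$\Big\|\max_{m\le s<2m}D_f(p\|q(s))\Big\|_*\lesssim(k/m)^{\beta/2}.\tag{2}$$

*Proof.* For $m\le s<2m$ we have $q_j(s)\gtrsim(B_j(s)+1)/m$, so $u_j/q_j(s)\lesssim1+W_j$. Also $|p_j-q_j(s)|\lesssim(1+V_j(m)+kp_j)/m$. Lemma A.1(c) gives
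$$\phi(p_j,q_j(s))\lesssim u_j^{1-\beta}\Big(\frac{1+V_j(m)+kp_j}{m}\Big)^{\beta}(1+W_j)^{\kappa+1}.$$
Cauchy–Schwarz and Lemma A.2 yield (1), because $2\beta\le4$ and $1+mp_j=mu_j$. Next, $\sum_ju_j\le3$, and so $\sum_ju_j^{1-\beta/2}\le3k^{\beta/2}$ by concavity. Summing (1) over $j$ gives (2). ∎

## B Markov Chain Preliminaries

Here $n\ge1$. Extend the chain to a stationary sequence indexed by $\mathbb Z$. Fix $i$ with $\pi_i>0$, and write $\mathbb P_i=\mathbb P(\cdot\mid X_n=i)$.

Under $\mathbb P_i$, the sequence $(X_{n-t})_{t\ge0}$ is a Markov chain with kernel $\pi_yP(y,x)/\pi_x$ on the support of $\pi$. State $i$ has positive stationary mass, so it is recurrent in both time directions. Let $0=S_0<S_1<\cdots$ be the values of $t\ge0$ with $X_{n-t}=i$. Define
$$L_r=S_r-S_{r-1},\qquad Y_r=X_{n-S_r+1}.$$
Thus $Y_r$ is the state that followed the $r$-th most recent earlier visit to $i$. In particular,
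$$\{N<m\}=\{S_m\ge n\},\qquad N_j=B_j(N).$$

**Lemma B.1.** *Under $\mathbb P_i$, the pairs $(L_r,Y_r)$ are i.i.d., $Y_r$ has law $p=P(i,\cdot)$, and $\pi_i\mathbb E_iL_r\le1$.*

*Proof.* Each pair is the same function of one excursion of the reversed chain. The strong Markov property gives the first claim.

By stationarity, $\pi_i\mathbb P_i(L_1=t,Y_1=j)$ is the probability that $X_0=i$, $X_1=j$, and the first return to $i$ occurs at time $t$. Summing over $t$ gives $\pi_iP(i,j)$.

The last claim is Kac's argument:
$$\pi_i\sum_{t\ge1}\mathbb P_i(L_1\ge t)=\sum_{t\ge1}\mathbb P(X_t=i,\ X_1,\dots,X_{t-1}\ne i)\le1.\qquad∎$$

The sample size $N$ depends on the samples $Y_r$. The next lemma handles this dependence.

**Lemma B.2 (Change of measure).** *For each $i$, let $Z_i$ be a nonnegative function of the corresponding sequence $(Y_r)$. For every integer $m\ge1$,*
$$\mathbb E[Z_i;\ X_n=i,\ N<m]\le\Big(\pi_i\wedge\frac mn\Big)\|Z_i\|_*.$$
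*Consequently, $\mathbb E[Z_{X_n};N<m]\le(1\wedge km/n)\max_i\|Z_i\|_*$.*

*Proof.* The bound with $\pi_i$ is immediate. For the other bound, use $\mathbf 1\{S_m\ge n\}\le\frac1n\sum_{r\le m}L_r$. The pair $(L_r,Y_r)$ is independent of all other pairs, so weighting by $L_r$ changes the law of $Y_r$ alone:
$$\pi_i\mathbb E_i[L_rZ_i]=\pi_i\mathbb E_i\big[L_r\,\mathbb E_i[Z_i\mid Y_r]\big]\le\|Z_i\|_*.$$
Sum over $r\le m$, and then over $i$. ∎

We also need a classical first-passage bound for stationary sequences (see, e.g., [12]).

**Lemma B.3.** *For all $i,j$, we have $P(i,j)\,\mathbb P(X_n=i,N_j=0)\le\pi_iP(i,j)\wedge\frac1n$.*

*Proof.* Let $h_t$ be the probability that $t$ is the first positive time with $(X_t,X_{t+1})=(i,j)$. The left side equals $h_n$. Stationarity gives $h_{t+1}\le h_t$. Also $h_1=\pi_iP(i,j)$ and $\sum_th_t\le1$. ∎

## C Risk Analysis

### C.1 Capped Smoothing

**Proof of the upper bound in Theorem 4.3.** Let $k\ge2$, and write $p=P(X_n,\cdot)$.

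*Frequently visited states.* Split $\{N\ge k\}$ into the events $\{2^rk\le N<2^{r+1}k\}$. Lemma B.2 and (2) give
$$\mathbb E[D_f(p\|\hat q);N\ge k]\lesssim\sum_{r\ge0}2^{-r\beta/2}\Big(1\wedge\frac{2^{r+1}k^2}n\Big)\lesssim\Lambda_\beta.\tag{3}$$

*Rarely visited states.* If $N<k$, then $\hat q_j=(N_j+(N+1)/k)/(2N+1)$. Hence $p_j/\hat q_j\le4W_j$ when $N_j\ge1$, and $p_j/\hat q_j\le2kp_j$ always. Put $Z=\sum_jp_j(1+W_j)^\kappa$, so that $Z\ge1$ and $\|Z\|_*\lesssim1$. By Lemma A.1(a,b),
$$D_f(p\|\hat q)\lesssim Z+\sum_jp_j\,g(kp_j)\mathbf 1\{N_j=0\}.\tag{4}$$
Lemma B.2 gives $\mathbb E[Z;N<k]\lesssim1\wedge k^2/n\lesssim\Phi_f$.

For the second term, note that $G(t)\le\Phi_f(1+n/t)$ for every $t>0$. This follows from the definition of $\Phi_f$ when $t\le n$, and from $G(t)\le G(n)\le\Phi_f$ otherwise. Taking $t=k^2/(1\vee kP(i,j))$ gives
$$g(kP(i,j))\le\Phi_f\Big(1+\frac{nP(i,j)}k+\frac n{k^2}\Big).\tag{5}$$
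By Lemma B.3, the expectation of the second term of (4) is at most
$$\Phi_f\sum_{i,j}\Big(\pi_iP(i,j)+\frac{P(i,j)}k+\frac1{k^2}\Big)=3\Phi_f.\qquad∎$$

For the lower bounds we use a version of the embedding in [5]. Our inner chain need not be symmetric, which permits independent priors on its rows.

Let $Q$ be a transition matrix on $[d]$, with $d\le k-1$, and call one further state $0$. For $i,j\in[d]$, define
$$P(0,0)=1-\tfrac1n,\quad P(0,j)=\tfrac1{nd},\quad P(i,0)=\tfrac1n,\quad P(i,j)=\big(1-\tfrac1n\big)Q(i,j).$$
Any remaining states move to $0$ and have zero stationary mass. Let $\xi_1,\xi_2,\dots$ be a $Q$-chain with uniform initial state. For a given predictor, put
$$\ell_t(Q)=\mathbb E\,D_f\big(P(\xi_t,\cdot)\,\|\,\hat q(0^{n-t}\xi_1\cdots\xi_t)\big).$$

**Lemma C.1.** *For $n\ge2$, the risk of the predictor under $P$ is at least $\frac1{2en}\sum_{t=1}^{n-1}\ell_t(Q)$.*

*Proof.* The indicator of state $0$ is a symmetric two-state chain, so $\pi_0=1/2$ for every $Q$. For $1\le t<n$, consider the event that the first $n-t$ observations are $0$ and the others are not. Its probability is $\frac1{2n}(1-\frac1n)^{n-2}\ge\frac1{2en}$. Given this event, the last $t$ observations have the law of $\xi_1,\dots,\xi_t$. These events are disjoint. ∎

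**Proof of the lower bound in Theorem 4.3.** We treat the two terms separately.

*The term $\Lambda_\beta$.* Take $d=2\lfloor(k-1)/2\rfloor\ge k/2$. For $i\in[d]$ and $l\in[d/2]$, set
$$Q_\theta(i,2l)=\frac{1+\theta_{il}}d,\qquad Q_\theta(i,2l-1)=\frac{1-\theta_{il}}d,$$
where the $\theta_{il}$ are independent and uniform on $[-\frac12,\frac12]$.

Fix $t,i,l$, and let $\delta=\frac14(1\wedge d/\sqrt t)$. Suppose $\theta_{il}\le\frac12-\delta$, and obtain $\theta'$ by adding $\delta$ to this coordinate. The KL divergence between the two versions of row $i$ is at most their $\chi^2$-divergence, which is at most $4\delta^2/d$. Each $\xi_s$ equals $i$ with probability at most $3/(2d)$. So the two laws of $(\xi_1,\dots,\xi_{t-1})$ have KL divergence at most $6t\delta^2/d^2\le3/8$.

By Pinsker's inequality, the pointwise minimum of these laws has mass at least $1/2$. All transition probabilities are at least $1/(2d)$. Hence the minimum of the two laws of $(\xi_1,\dots,\xi_t)$ gives mass at least $1/(4d)$ to $\{\xi_t=i\}$.

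Let $h_{il}(\theta)$ be the contribution to $\ell_t(Q_\theta)$ from symbol $2l$ on the event $\{\xi_t=i\}$. Lemma A.1(d) gives
$$h_{il}(\theta)+h_{il}(\theta')\gtrsim\frac1d\Big(\frac\delta d\Big)^\beta d^{\beta-1}=\frac{\delta^\beta}{d^2}.$$
Integrate over $\theta$ and sum over the $d^2/2$ pairs $(i,l)$. This gives $\mathbb E_\theta\ell_t(Q_\theta)\gtrsim\delta^\beta$. The prior does not depend on $t$, so Lemma C.1 yields
$$R_f(k,n)\gtrsim\frac1n\sum_{t=1}^{n-1}\Big(1\wedge\frac{k^2}t\Big)^{\beta/2}\gtrsim\Lambda_\beta.$$

*The term $\Phi_f$.* Fix $0<t_0\le n\wedge k^2$, and let $x=k\wedge k^2/t_0$. We must show $R_f\gtrsim t_0g(x)/n$. For $x<32$, this follows from $R_f\gtrsim1\wedge k^2/n$.

Otherwise take $d=k-1$ and $s=\lfloor k/x\rfloor$. Draw independent uniform targets $U_{il}\in[d]$ for $i\in[d]$ and $l\in[s]$. From state $i$, the inner chain tosses a fair coin. On heads it moves to a uniform state. On tails it picks $l\in[s]$ uniformly and moves to $U_{il}$.

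Condition on the path up to $\xi_t$, including the coins and the chosen indices. The unused targets remain independent and uniform. Let $F_t$ count the unused targets of state $\xi_t$. If $2\le t\le sd/2$, then at least half of all targets are unused. With probability $1/2$ the last move was uniform, so $\mathbb EF_t\ge s/4$. This bound also holds for $t=1$.

The set $J=\{j\in[d]:\hat q_j\le2/d\}$ has at least $d/2$ elements. Suppose $j\in J$ occurs $\nu\ge1$ times among the targets of $\xi_t$. Then $P(\xi_t,j)\ge\nu/(4s)$, and
$$P(\xi_t,j)/\hat q_j\ge d/(8s)\ge x/16\ge2.$$
By Lemma A.1(b), for $t\le sd/2$,
$$\mathbb E_U\ell_t(Q)\ge\frac{g(x/16)}{4s}\,\mathbb E\,\#\{l:U_{\xi_tl}\in J\}\ge\frac{g(x/16)}{8s}\,\mathbb EF_t\gtrsim g(x).$$
Since $sd\ge k^2/(4x)\ge t_0/4$ and $sd\ge2$, we have $(n-1)\wedge\lfloor sd/2\rfloor\gtrsim t_0$. Lemma C.1 completes the proof. ∎

**Proof of Corollary 4.4.** For the first two rows, $g\asymp1$, so $\Phi_f\asymp1\wedge k^2/n\lesssim\Lambda_\beta$.

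For KL, $g(x)\asymp\log(1+x)$ on $[1,\infty)$. Up to constants, the supremum defining $\Phi_f$ is attained at $t=n\wedge k^2$. Thus $\Phi_f\asymp\log(1+(k\wedge k^2/n))\asymp\log(1+k^2/n)$.

For $\alpha\ge2$, $g(x)\asymp x^{\alpha-1}$ on $[1,\infty)$, and the supremum is attained up to constants at $t=n\wedge k$. ∎

### C.2 Additive Smoothing

**Proof of Theorem 4.5.** *Upper bound.* Inequality (3) applies unchanged. If $N<k$, then $\hat q_j\gtrsim(N_j+1)/k$, so $p_j/\hat q_j\lesssim W_j\,k/(N+1)$. With $Z$ as in (4), Lemma A.1(a,b) gives
$$D_f(p\|\hat q)\,\mathbf 1\{N<k\}\lesssim Z\,G(k(N+1)).$$
Let $T$ be uniform on $(0,n]$. By Lemma B.2, for every integer $m\ge1$,
$$\mathbb E[Z;N+1\le m]\lesssim1\wedge\frac{km}n=\mathbb P(\lceil T/k\rceil\le m).$$
On the positive integers, $s\mapsto G(ks)$ is a nonnegative combination of the indicators $\mathbf 1\{s\le m\}$. Therefore
$$\mathbb E[Z\,G(k(N+1))]\lesssim\mathbb EG(k\lceil T/k\rceil)\le\mathbb EG(T)=\Psi_f.$$

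*Lower bound.* Let $R$ be the worst-case risk of the rule. Theorem 4.3 gives $R\gtrsim\Lambda_\beta\gtrsim1\wedge k^2/n$.

Apply Lemma C.1 with $Q$ a deterministic cycle on $d=k-1$ states. After $t$ inner observations, $N=\lfloor(t-1)/d\rfloor$. The next state $j$ of the cycle has $p_j\ge1/2$ and $\hat q_j\le(N+c)/(ck)$. Thus $p_j/\hat q_j\gtrsim k\wedge k^2/t$. Lemma A.1(a,b) gives $1+\ell_t(Q)\gtrsim G(t)$ for $t\le k^2$. Summing over these $t$,
$$R+\Big(1\wedge\frac{k^2}n\Big)\gtrsim\frac1n\sum_{t=1}^{n-1}G(t)\ge\frac{\Psi_f}2.$$
The last step uses that $G$ is nonincreasing and constant on $(0,1]$. ∎

**Proof of Corollary 4.6.** For the first four losses, $g(yx)\lesssim\sqrt y\,g(x)$ when $x,y\ge1$. With $t_0=n\wedge k^2$, this gives $G(t)\lesssim G(t_0)\sqrt{t_0/t}$ for $t\le t_0$. Integrating shows $\Psi_f\lesssim\Phi_f$.

For $\chi^2$ and $n\ge k^2$, we have $\Psi_f\asymp\frac1n\int_0^{k^2}(k\wedge k^2/t)\,dt\asymp\frac{k^2}n\log k$. Adding $\Lambda_2$ gives the claim. ∎

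### C.3 Capped Smoothing with Averaging

Here $\beta=2$. Fix a small $\eta>0$. Constants in $O_\eta(\cdot)$ may depend on $f$ and $\eta$.

**Proof of the upper bound in Theorem 4.7.** By convexity and stationarity, the risk of the averaged rule is at most
$$\frac1n\sum_{t=1}^n\mathbb E\,D_f\big(P(X_t,\cdot)\,\|\,\hat q(X_1,\dots,X_t)\big),$$
where $\hat q$ is the capped rule. Let $m_0=\lceil n/k\rceil\ge k$. At each time $t$, Lemma B.2 and (2) show that visit counts of at least $m_0$ contribute $\lesssim\sum_{r\ge0}k/(2^rm_0)\lesssim k^2/n$.

For smaller counts, generate the successive departures from each state $i$ from an i.i.d. sequence with law $P(i,\cdot)$, as in [1]. Each pair consisting of a state and a visit count occurs at most once. The remaining risk is therefore at most
$$\frac1n\sum_i\sum_{m<m_0}e_i(m),$$
where $e_i(m)$ is the expected loss of the capped rule after $m$ independent samples from $P(i,\cdot)$.

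By (4), $\sum_{m<k}e_i(m)\lesssim k+\sum_jg(kP(i,j))$. By (5) and $n\ge k^2$, these terms contribute $O(\Phi_f)$ in total. Let $H=H(f,\eta)$ be a large integer. By (2), the counts $k\le m<Hk$ contribute $O_\eta(k^2/n)$.

Now fix a row $p$, a symbol $j$ and $m\ge Hk$, and write $q=q_j(m)$. There are three cases.

1. *$mp_j\le1/H$.* For large $H$ we have $q\ge p_j$, so $\phi(p_j,q)\le f(0)q$. Since $cf(0)=\sigma$, we get $\mathbb E\phi(p_j,q)\le(\sigma+2\eta)/m$.

2. *$1/H<mp_j<H$.* Inequality (1) gives $\mathbb E\phi(p_j,q)\lesssim1/m+u_jk^2/m^2$. For each $j$, the sum of $1/m$ over this range is $O_\eta(1)$.

3. *$mp_j\ge H$.* Choose $\delta>0$ so that $\phi(u,v)\le(\sigma+\eta)(u-v)^2/u$ whenever $|v/u-1|\le\delta$. A direct calculation gives
$$\mathbb E\frac{(p_j-q)^2}{p_j}\le\frac{1+c^2/H}m+\frac{c^2k^2p_j}{m^2}.$$
Hence the event $|q/p_j-1|>\delta$ has probability $\lesssim1/(\delta^2H)$. On this event, use $\phi(p_j,q)\lesssim(1+W_j)^{\kappa+1}(p_j-q)^2/p_j$, from Lemma A.1(c). By Hölder's inequality and Lemma A.2, its contribution is $\lesssim(\delta^2H)^{-1/4}(1/m+k^2p_j/m^2)$. For large $H$, we obtain
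$$\mathbb E\phi(p_j,q)\le\frac{\sigma+2\eta}m+O\Big(\frac{k^2p_j}{m^2}\Big).$$

The terms containing $k^2/m^2$ sum to $O(k)$ over $j$ and $m\ge k$. So each row satisfies
$$\sum_{Hk\le m<m_0}e_i(m)\le(\sigma+2\eta)\,k\log\frac n{k^2}+O_\eta(k).$$
Sum over $i$, use $k^2/n\lesssim\Phi_f$, and take $\eta$ small. ∎

The lower bound uses the following estimate of a posterior risk.

**Lemma C.2.** *There is $\omega=\omega(f,\eta)$ with the following property. If $D\sim\mathrm{Beta}(u,v)$ with $u,v\ge\omega$, and $\mu=\mathbb ED$, then*
$$\inf_{q\ge0}\mathbb E\phi(D,q)\ge(1-\eta)\,\sigma\,\frac{1-\mu}{u+v+1}.$$

*Proof.* Let $\tau^2=\operatorname{Var}D=\mu(1-\mu)/(u+v+1)$ and $\zeta=(D-\mu)/\tau$. As $u\wedge v\to\infty$, the variable $\zeta$ converges in law to a standard normal, and $\tau/\mu\le u^{-1/2}\to0$.

Fix $M$ and restrict the expectation to $\{|\zeta|\le M\}$. By monotonicity of $\phi$, we may then take $|q-\mu|\le M\tau$. Uniformly on this range, $\phi(D,q)=(\sigma+o(1))(D-q)^2/\mu$. The infimum is therefore at least
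$$(\sigma-o(1))\frac{\tau^2}\mu\min_z\mathbb E\big[(\zeta-z)^2;|\zeta|\le M\big].$$
The minimum converges to the second moment of a standard normal restricted to $[-M,M]$. This tends to $1$ as $M\to\infty$. ∎

**Proof of the lower bound in Theorem 4.7.** We replace the state $0$ of Lemma C.1 by a nearly deterministic clock. Use $K=\lceil4/\eta^3\rceil$ clock states, one hub, and $d=k-K-1$ working states. Call the hub and the working states *inner*. The transitions are as follows.

- Each clock state advances to the next with probability $K/((1+\eta)n)$, and otherwise stays. The last clock state advances to the hub.
- Each inner state moves to the first clock state with probability $\lambda=1/(\eta n)$.
- Otherwise, the hub moves to a uniform working state. A working state $i$ moves to the hub with probability $\eta$, and to the working state $j$ with probability $(1-\eta)Q(i,j)$.

The rows of $Q$ are independent $\mathrm{Dirichlet}(\omega,\dots,\omega)$ vectors. We take $k$ and $n/k^2$ large in terms of $f$ and $\eta$.

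*The clock.* Merging the inner states gives a cyclic chain that does not depend on $Q$. In stationarity, it enters the clock at any given time with probability $1/((1+2\eta)n)$. A passage through the clock has mean $(1+\eta)n$ and variance at most $4n^2/K$. By Chebyshev's inequality, it lasts at least $n$ steps with probability at least $1-\eta$.

Let $E_t$ be the event that the first $n-t$ observations are clock states and the last $t$ are inner. Sum over the length of the clock passage that ends at time $n-t$. For $1\le t\le T=\lfloor\eta^2n\rfloor$, this gives
$$\mathbb P(E_t)\ge\frac{(1-\eta)(1-\lambda)^{t-1}}{(1+2\eta)n}\ge\frac{1-4\eta}n.$$
Given $E_t$, the clock observations carry no information about $Q$. The last $t$ observations follow the inner dynamics, started at the hub.

*The posterior risk.* On $E_t$, suppose that $X_n$ is a working state with $N$ earlier visits. Its row of $Q$ has a Dirichlet posterior. All parameters are at least $\omega$, and their sum is at most $N+d\omega$. Apply Lemma C.2 to each coordinate and use homogeneity of $\phi$. Since $\lambda\le\eta$, every forecast has posterior expected loss at least
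$$(1-3\eta)\,\sigma\,\frac{d-1}{N+d\omega+1}.$$
Let $n_i$ count the visits to working state $i$ in the first $T$ states of one inner trajectory. Summing over the disjoint events $E_t$,
$$R_f(k,n)\ge\frac{(1-7\eta)\,\sigma(d-1)}n\sum_{i=1}^d\mathbb E\log\Big(1+\frac{n_i}{d\omega+1}\Big).$$

*The visit counts.* From any inner state, the inner dynamics visit $i$ within two steps with probability at least $\eta/d$. So $n_i$ stochastically dominates $\mathrm{Bin}(\lfloor(T-1)/2\rfloor,\eta/d)$. By Chebyshev's inequality, $n_i\ge\eta^3n/(8k)$ with probability at least $1-\eta$. Hence
$$R_f(k,n)\ge(1-8\eta)\,\sigma\,\frac{d(d-1)}n\Big(\log\frac n{k^2}-O_\eta(1)\Big).$$
Choose $\eta$ small, and then $C$ large. ∎

**Proof of Corollary 4.8.** If $f(x)=O(x^2)$, then $tG(t)\lesssim k^2$. Thus $\Phi_f\lesssim k^2/n$, which is negligible in Theorem 4.7. ∎

### C.4 Two-State Chains

**Proof of the upper bound in Theorem 4.9.** For $\beta<2$, the upper bound of Theorem 4.3 suffices. Let $\beta=2$ and $x=x_n\vee1$, so that $g(x)=g(x_n)\ge(\log n)/x$.

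Fix the current state $i$. Let $a$ be the probability of leaving $i$, and $b$ the probability of leaving the other state. Stationarity gives $\pi_ia\le b$. Let $B$ count the observed exits from $i$. We estimate $a$ by
$$\hat a=\frac{B+1}{N+2}\ \text{ if }B\ge1,\qquad\hat a=\frac1{x(N+2)}\ \text{ if }B=0.$$

*A density bound.* A path is determined by its first state and the successor lists of the two states. Suppose $X_n=i$, $N=s\le n/4$ and $B=r$. The list of the other state has length $M=n-1-s\ge n/2$ and ends in an exit. It contains $r'\in\{r,r+1\}$ exits, and $r'$ determines the first state. Since $\binom{M-1}{r'-1}=\frac{r'}M\binom M{r'}$, the total probability of such lists is at most
$$\frac{r+1}M\,\mathbb P\big(\mathrm{Bin}(M,b)\le r+1\big)\le\frac{r+1}M\,2^{r+1}e^{-Mb/2}.$$
Therefore
$$\mathbb P(X_n=i,N=s,B=r)\le\binom sra^r(1-a)^{s-r}\cdot\frac{4(r+1)2^r}n\,e^{-nb/4}.\tag{6}$$

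*No observed exit.* If $B=0$, Lemma A.1 bounds the loss by a constant times
$$\frac1{x(N+2)}+a\,g(x)(1+Na)^\kappa.$$
By (6), each value $N=s\le n/4$ occurs together with $X_n=i$ and $B=0$ with probability at most $4e^{-sa}/n$. These values contribute $\lesssim((\log n)/x+g(x))/n$. The event $\{X_n=i,B=0,N>n/4\}$ has probability at most $e^{-na/4}$, so it contributes $\lesssim g(x)/n$.

*At least one observed exit.* Split $\{N\ge n\pi_i/16\}$ into dyadic blocks starting at $m_0=\lceil n\pi_i/16\rceil$. By Lemma B.2 and (2), they contribute $\lesssim\pi_i/m_0\lesssim1/n$.

Now let $N=s$ and $B=r$, with $1\le r\le s<n\pi_i/16$. Put $z=1+r+sa$. Then
$$|a-\hat a|\le\frac{3z}{s+2},\qquad\frac1{\hat a}\le s+2,\qquad\frac a{\hat a}\le2z,\qquad\frac1{1-\hat a}\le r+2\le2z.$$
By Lemma A.1(c), the loss is $\lesssim z^{\kappa+3}/s$. Also $(r+1)2^rz^{\kappa+3}\lesssim(3^r-1)e^{sa}$. Summing over $r$ with (6), the contribution of $s$ is
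$$\lesssim\frac{e^{sa-nb/4}}{ns}\big((1+2a)^s-1\big)\lesssim\frac an\,e^{3sa-nb/4}\le\frac an\,e^{-sa}.$$
The last step uses $sa\le nb/16$. The sum over $s\ge1$ is $O(1/n)$. ∎

**Proof of the lower bound in Theorem 4.9.** Consider i.i.d. Bernoulli sequences with means $\frac12$ and $\frac12+\frac1{4\sqrt n}$. Their laws are within total variation $1/2$, by Pinsker's inequality. Lemma A.1(d) gives $R_f(2,n)\gtrsim n^{-\beta/2}$. This proves the claim for bounded $n$. Since $x_n\to\infty$ and $x_n\lesssim\log n$, we may now assume $4\le x_n\le\sqrt n/2$.

Label the states $0$ and $1$. Let $q_t$ be the mass that the predictor gives to $0$ after the path $0^{n-t}1^t$. Take $P(0,1)=1/n$ and $P(1,0)=a\in[1/n,1/2]$, so that $\pi_0\ge1/2$. For $t\le(n-1)\wedge1/a$, this path has probability at least $1/(2e^2n)$. The risk is therefore
$$\gtrsim\frac1n\sum_{t\le(n-1)\wedge1/a}\phi(a,q_t).$$
Consider the blocks $[m,2m)$, where $m\le\sqrt n$ is a power of two. There are two possibilities.

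1. In some block, at least half of the indices satisfy $q_t\le1/(x_nm)$. Take $a=1/(2m)$. Each such index has $\phi(a,q_t)\ge a\,g(x_n/2)$, so the risk is $\gtrsim g(x_n)/n$.

2. In every block, at least half of the indices satisfy $q_t>1/(x_nm)\ge2/n$. Take $a=1/n$. Each such index has $\phi(a,q_t)\gtrsim q_t$ by Assumption 4.1. There are $\gtrsim\log n$ blocks, so the risk is $\gtrsim(\log n)/(nx_n)=g(x_n)/n$. ∎

## D Limitations

**Assumptions on the Loss:** We do not cover losses that grow faster than every polynomial, or that are flatter than quadratic at $1$. Losses with $f(0)=\infty$, such as reverse KL, have infinite minimax risk for $k\ge3$. Indeed, the path $1^{n-1}2$ has positive probability under two stationary chains whose second rows have disjoint supports.

**Statistical Assumptions:** The upper bounds require stationarity. For $k\ge3$, our lower-bound families are in general non-reversible, whereas the KL lower bound of [5] also holds for reversible chains.

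**Constants:** Theorem 4.7 identifies the leading constant as $k\to\infty$. We do not determine it for fixed $k$.
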